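# Multilevel preconditioning without restricted isometry: an adaptive scheme for wavelet-sparse solutions of incomplete data problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function with $k$ nonzero coefficients in a compactly supported, sufficiently smooth wavelet basis from incomplete and possibly nonlinear measurements. We assume that near every point the data determine one cone of frequencies of the unknown, up to a smoothing Lipschitz term of arbitrary size. This covers limited angle, exterior and interior tomography. We construct an adaptive scheme with decreasing thresholds which starts from zero and converges linearly, in the norm of the preconditioned coefficients, until the error is at most $Ck^\beta$ times the noise level. The constants do not depend on the levels or positions of the coefficients. If operator evaluations and scalar products count as single operations, the cost of a sweep is linear in the number of unknowns plus a polynomial in $k$. For smoothing perturbations of linear operators with a classical pseudodifferential normal operator, our hypothesis is necessary for any method to work uniformly in the level. For limited angle tomography, $\ell_1$-Tikhonov regularization with weights bounded below admits no such guarantee, and $\beta$ must grow with the order of the wavelets.

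**MSC 2020:** 65J15, 65J22, 65T60, 44A12, 42C40.

**Key Words:** Sparse minimization, nonlinear operator equations, multilevel preconditioning, adaptive wavelet schemes, incomplete data, uncertainty principle.

## 1 Introduction

Our goal is a globally convergent and efficient algorithm for the approximate solution of

$$\min\{\|K(\mathbf u)-y\|_Y:\ \mathbf u\in\Sigma_k(R)\}.\tag{1}$$

Here $Y$ is a Hilbert space, and $\Sigma_k(R)$ consists of the vectors in $\ell_2(\mathcal J)$ with at most $k$ nonzero entries and norm at most $R$. The map $K=\mathcal K\circ\mathcal F$ is composed of a possibly nonlinear forward operator $\mathcal K$ and the wavelet synthesis

$$\mathcal F\mathbf u:=\sum_{\mu\in\mathcal J}u_\mu 2^{a|\mu|}\psi_\mu .\tag{2}$$

The factors $2^{a|\mu|}$ form the diagonal multilevel preconditioner [10] for an operator that smooths by $a$ derivatives. They make $\|\mathbf u\|:=\|\mathbf u\|_{\ell_2}$ equivalent to $\|\mathcal F\mathbf u\|_{H^{-a}}$.

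One usually replaces (1) by the minimization of

$$\Gamma_{\boldsymbol\alpha}(\mathbf u):=\|K(\mathbf u)-y\|_Y^2+2\sum_{\mu\in\mathcal J}\alpha_\mu|u_\mu|,\qquad \inf_\mu\alpha_\mu>0.\tag{3}$$

Dahlke, Fornasier and Raasch [9] proved that soft thresholding with decreasing thresholds converges linearly for linear $K$ with a restricted isometry property. They proposed to obtain this property by multilevel preconditioning. With Friedrich [8] they extended the convergence result to nonlinear $K$ under a contraction condition, which they verified for small perturbations of such linear operators. Their preconditioning theorem needs several conditions on the Gram matrix. Two of them, among them a lower bound for the diagonal, are left unproved in their example. This leaves open for which operators sparsity and preconditioning allow fast recovery from a cold start, uniformly in the resolution.

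The later results with level-independent constants that we know of rest on two-sided norm estimates or isometry-type conditions. Examples are [14] for finitely smoothing operators and [1] for the Radon transform with angles drawn from the full circle. For nonlinear observations see [2, 5]. Two-sided estimates fail for *incomplete data*, where some singularities are invisible [24] and the problem is severely ill-posed [19, 21]. In this situation curvelet regularization sets the invisible coefficients to zero [12]. For the interior problem there are uniqueness results for piecewise constant functions [18] and stability results for functions that are polynomial in the region of interest [17]. For injective linear operators, the minimizers of (3) converge at the optimal rate for each fixed sparse solution, but the constant depends on its support [11].

We assume only that at each point *one* direction is visible, see Definition 2.1. There is no restricted isometry, injectivity or smallness hypothesis. Our main result is Theorem 3.3. For wavelets satisfying $(W_1)$ and $(W_2)$ below, and given $k$ and $R$, it provides after $n$ sweeps a vector $\hat{\mathbf u}^{(n)}\in\Sigma_k(R)$ with

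$$\|K(\hat{\mathbf u}^{(n)})-y\|_Y+\|\hat{\mathbf u}^{(n)}-\mathbf v\|\le Ck^\beta\big(\|K(\mathbf v)-y\|_Y+2^{-n}R\big)\tag{4}$$

for all $y\in Y$ and $\mathbf v\in\Sigma_k(R)$. With $J$ levels in $d$ dimensions, a sweep takes $O(2^{Jd}+k^{3d+4})$ operations, where operator evaluations and scalar products count as one operation each. Neither $C$ nor $\beta$ depends on $J$.

A stability estimate on sparse vectors would by itself only justify a search through all supports. What makes an efficient scheme possible is a local statement, proved in Section 2. Near every significant coefficient of level $j$ there is a cell of that level on which no function of coarser resolution explains the data. In Section 3 we show that only $O(k\log(k+1))$ cells have this property, and we build the algorithm on them.

Several ingredients are classical. We use the Fourier description of shift-invariant spaces [3] and the outer function proof of the two-constants theorem [13]. The loop of marking, solving and coarsening follows [7, 22], and the decreasing thresholds follow [8, 9].

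In Section 4 we treat smoothing perturbations of linear operators whose normal operator is classical pseudodifferential. For these, visibility is necessary as well as sufficient, and it is equivalent to the diagonal condition of [8]. Section 5 shows that for limited angle tomography even the exact minimizers of (3) satisfy no uniform estimate. It also shows that $\beta$ must grow with the number of vanishing moments. Our value of $\beta$ is large and not optimized. The results therefore concern functions very close to $k$-term sums in the given basis, and we claim nothing for general piecewise smooth images.

## 2 Preconditioning

In this section we fix the setting and introduce seminorms that measure the visible part of the data on a dyadic cell. We then show that they control the wavelet coefficients locally.

### 2.1 General setting

We write $\hat f(\xi)=\int f(x)e^{-\mathrm ix\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Closed balls in $\mathbb R^d$ are denoted by $B(x,\rho)$, and $B(\rho):=B(0,\rho)$. Coefficient vectors are real, and Sobolev spaces are complex.

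Let $\phi=\psi^0$ and $\tilde\phi=\tilde\psi^0$ be real biorthogonal scaling functions on $\mathbb R^d$, with wavelets $\psi^e,\tilde\psi^e$, $1\le e<2^d$. For $\mu=(j,l,e)$ with $j\ge0$ and $l\in\mathbb Z^d$ we put
$$\psi_\mu:=2^{jd/2}\psi^e(2^j\cdot-l),\qquad |\mu|:=j,\qquad x_\mu:=2^{-j}l.$$
The value $e=0$ is admitted only for $j=0$. These are the *scaling indices*, and all others are *wavelet indices*. The multiresolution space $V_j$ is spanned by the scaling functions and the wavelets of level less than $j$. We fix $a\ge0$ and $0<\gamma\le1$, set $r:=a+\gamma$, and assume:

$(W_1)$ All generators $\psi^e,\tilde\psi^e$, $e\ge0$, lie in $H^r$ and are supported in $B(b)$, where $b\ge\sqrt d$.

$(W_2)$ For $0\le s\le r$ we have $\|\sum_\mu c_\mu2^{s|\mu|}\psi_\mu\|_{H^{-s}}\sim\|\mathbf c\|$.

Daubechies wavelets and biorthogonal spline wavelets of sufficiently high orders have these properties, and so does the Haar basis if $r<1/2$, see [6]. Each generator $\chi$ satisfies

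$$\sum_{n\in\mathbb Z^d}\langle\xi+2\pi n\rangle^{2r}|\hat\chi(\xi+2\pi n)|^2\le C,\qquad\xi\in\mathbb R^d.\tag{5}$$

Indeed, by compact support $\hat\chi$ is the convolution of itself with a Schwartz function, and (5) follows from the Cauchy–Schwarz inequality.

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $J\in\mathbb N\cup\{\infty\}$, and put
$$\mathcal J:=\{\mu:\ |\mu|\le J,\ \operatorname{supp}\psi_\mu\subset\Omega\}.$$
The operator $K$ is given for $J=\infty$ as a Lipschitz map from $\mathbb B_R:=\{\|\mathbf u\|\le R\}$ to $Y$. For finite $J$ we use its restriction.

**Definition 2.1.** A point $x\in\overline\Omega$ is *visible* if there are a function $\varphi\in C_c^\infty$ equal to $1$ near $x$, a nonempty open cone $\mathcal C$, and a Lipschitz map $P:Y\to H^{-a}$ such that $\mathcal E(\mathbf u):=P(K(\mathbf u))-\varphi\mathcal F\mathbf u$ satisfies

$$\|1_{\mathcal C}(D)(\mathcal E(\mathbf u)-\mathcal E(\mathbf v))\|_{H^s}\le C_s\|\mathbf u-\mathbf v\|\qquad\text{for all } s\ge0,\ \mathbf u,\mathbf v\in\mathbb B_R.\tag{6}$$

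The map $P$ acts as a preconditioner on the data side. *In Sections 2 and 3 we assume that every point of $\overline\Omega$ is visible.*

By compactness there are triples $(\varphi_i,\mathcal C_i,P_i)$, $1\le i\le I$, such that the interiors of the sets $\{\varphi_i=1\}$ cover $\overline\Omega$. Choose $1-\varphi_0\in C_c^\infty$, supported in the union of these interiors and equal to $1$ near $\overline\Omega$. With $\mathcal C_0:=\mathcal C_1$ and $P_0:=0$, estimate (6) also holds for $i=0$. There is $\varrho\in(0,1]$ such that on each ball of radius $\varrho$ in $\mathbb R^d$ one of the $\varphi_i$ equals $1$.

We write $\boldsymbol\varphi f:=(\varphi_if)_i$ and $\mathbf P:=(P_i)_i$. For $z\in(H^{-a})^{I+1}$ we put
$$\|z\|_{(t)}^2:=\sum_{i=0}^I\int_{\xi\in\mathcal C_i,\ |\xi|\ge t}\langle\xi\rangle^{-2a}|\hat z_i(\xi)|^2d\xi .$$

Throughout, $t$ is a power of two with $t\ge t_0$, and $t_0$ is enlarged finitely many times. The constants $C$ and $t_0$ may depend on the objects fixed in this subsection. They never depend on $t$, $k$, $J$, the data, or the cell under consideration. The symbol $O(t^{-\infty})$ means a quantity bounded by $C_st^{-s}$ for every $s$. From (6) we get

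$$\|\mathbf P(K(\mathbf u))-\mathbf P(K(\mathbf v))-\boldsymbol\varphi\mathcal F(\mathbf u-\mathbf v)\|_{(t)}\le O(t^{-\infty})\|\mathbf u-\mathbf v\|.\tag{7}$$

Choose nonzero vectors $n_i\in\mathcal C_i\cap\mathbb Z^d$ with $n_0=n_1$, and put $\theta_i:=n_i/|n_i|$. The function
$$\Phi(\xi):=\prod_{n\in\{n_1,\dots,n_I\}}\hat\phi(\xi+2\pi n)$$
is entire and not identically zero. Let $\nu\ge1$ be an upper bound for its order of vanishing at $0$. The real or imaginary part of some directional derivative of order at most $\nu$ is bounded away from zero on a ball $B(\rho_0)$. The one-dimensional sublevel set estimate [4] and Fubini's theorem give

$$|\{\xi\in B(\rho_0):|\Phi(\xi)|<s\}|\le Cs^{1/\nu},\qquad 0<s\le1.\tag{8}$$

We fix the exponents

$$\kappa:=(8d+4)\nu+d+1,\quad \beta_0:=2\kappa+4r+1,\quad M:=\frac{2\kappa+8r+1}{\gamma},\quad\beta_1:=\beta_0+Ma+2.\tag{9}$$

### 2.2 Local seminorms

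A *cell* is a pair $Q=(j,l)$ with $j\ge0$ and $l\in\mathbb Z^d$. The blow-up of a function $h$ at $Q$ is
$$h^Q:=2^{-j(a+d/2)}h(2^{-j}(\cdot+l)).$$
If $\mathbf w\in\Sigma_k(1)$, then $(W_2)$ gives

$$(\mathcal F\mathbf w)^Q=g_0+f,\qquad g_0\in V_0,\quad\|g_0\|_{L_2}\le C,\qquad f=\sum_{\mu}c_\mu2^{a|\mu|}\psi_\mu .\tag{10}$$

Here $f$ contains at most $k$ wavelets, and the $c_\mu$ are the entries of $\mathbf w$ at the wavelet indices of level at least $j$. The rescaled cutoffs $\varphi_i(2^{-j}(\cdot+l))$ are multipliers on each Sobolev space, uniformly in $Q$.

Fix $\omega\in C_c^\infty$ with $0\le\omega\le1$, $\omega=1$ on $B(1)$ and support in $B(2)$. Put
$$T:=t^4,\qquad\tau_i:=2\pi|n_i|T,\qquad S^i_\tau:=\omega\big((D-\tau\theta_i)/t\big).$$
For large $t$ we have $t^2\le\tau_i\le t^M$. For $X\subset\mathbb R^d$ we define
$$[h]_{i,X}^2:=\|S^i_{\tau_i}h\|_{L_2(X)}^2+\int_{t^2}^{2t^M}\|S^i_\tau h\|_{L_2(X)}^2\,d\tau,\qquad |z|_Q^2:=\sum_{i=0}^I[z_i^Q]_{i,B(4b)}^2 .$$

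**Lemma 2.2.** *The following estimates hold.*

(a) $[h]_{i,X}\le Ct^{Mr+1}\|h\|_{H^{-r}}$.

(b) *If $X\subset B(4b)$ and $h$ vanishes within distance $\varrho/2$ of $X$, then $[h]_{i,X}\le O(t^{-\infty})\|h\|_{H^{-a}}$.*

(c) $|z|_Q\le\frac14t^{\beta_1-\beta_0}\|z\|_{(t)}$.

*Proof.* For large $t$ all the multipliers in $[h]_{i,X}$ are supported in $\mathcal C_i\cap\{t\le|\xi|\le3t^M\}$. By Plancherel's theorem, $[h]_{i,X}^2$ is at most $Ct$ times the integral of $|\hat h|^2$ over this set. This proves (a). After rescaling it gives $|z|_Q\le Ct^{Ma+1}\|z\|_{(t)}$, which implies (c).

The convolution kernel of $S^i_\tau$ is $t^d\check\omega(tx)e^{\mathrm i\tau\theta_i\cdot x}$. For $|\tau|\le2t^M$, the kernel and each of its derivatives have norm $O(t^{-\infty})$ in $L_2(\{|x|>\varrho/4\})$. This proves (b). □

### 2.3 An uncertainty principle

We now pass from high frequencies in the visible direction to low frequencies in all directions. The basic tool is a form of the two-constants theorem.

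**Lemma 2.3.** *Let $\tau_*\ge1$, and let $v\in L_2(\mathbb R)$ vanish outside a set $E$ with $|E|\le1/\tau_*$. Then, with an absolute constant $C$,*
$$|\hat v(0)|^2\le C\|\hat v\|_{L_2(\tau_*,\infty)}\|\hat v\|_{L_2(\mathbb R)} .$$

*Proof.* In the upper half plane put
$$G(z):=\frac1\pi\int_{\tau_*}^\infty\hat 1_E(\tau)e^{\mathrm i\tau z}d\tau.$$
Then $e^{-\mathrm i\tau_*z}G$ belongs to the Hardy space, and $\|G\|_{L_2(\mathbb R)}^2\le2|E|\le2$. On the real line,
$$|\operatorname{Re}G-1_E|\le\frac1{2\pi}\int_{-\tau_*}^{\tau_*}|\hat1_E|\le\frac13 .$$
By the Poisson formula, $\operatorname{Re}G\ge-\frac13$ in the whole half plane.

For $s\ge0$, the function $F:=1-e^{-sG}$ therefore satisfies $|F|\le se^{s/3}|G|\le3e^{2s/3}|G|$. Hence $e^{-\mathrm i\tau_*z}F$ is in the Hardy space as well, so that $\operatorname{supp}\hat F\subset[\tau_*,\infty)$. On $E$ we have $|1-F|\le e^{-2s/3}$. It follows that
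$$|\hat v(0)|\le\Big|\int v\overline F\Big|+\int_E|v||1-F|\le C\big(e^{2s/3}\|\hat v\|_{L_2(\tau_*,\infty)}+e^{-2s/3}\|\hat v\|_{L_2}\big).$$
Taking the infimum over $s\ge0$ proves the claim. □

To produce a function with small support, we remove the coarse scales. For $L=2^j$ and $n\in\mathbb Z^d$, write $\phi_L:=L^d\phi(L\cdot)$ and $e_{Ln}(x):=e^{-2\pi\mathrm iLn\cdot x}$, and define

$$\mathcal L_{L,n}h:=\phi_L*(e_{Ln}h)-(e_{Ln}\phi_L)*h .\tag{11}$$

The Fourier transform of this function is
$$\hat\phi(\xi/L)\hat h(\xi+2\pi Ln)-\hat\phi(\xi/L+2\pi n)\hat h(\xi).$$
For $h\in V_j$, the transform $\hat h$ is $\hat\phi(\cdot/L)$ times a $2\pi L\mathbb Z^d$-periodic function. Thus $\mathcal L_{L,n}$ *annihilates $V_j$*. It enlarges supports by at most $b/L$. Since $|\hat\phi(\xi)|\le C\langle\xi\rangle^{-r}$ by (5), Peetre's inequality gives

$$\|\mathcal L_{L,n}h\|_{H^\gamma}\le C(L\langle n\rangle)^r\|h\|_{H^{-a}} .\tag{12}$$

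We also need the multiplier $q(\xi):=\omega(\xi/t)\Phi(\xi/T)$. The functions $q(t\cdot)$ form a bounded subset of $C_c^\infty$. Hence the kernel of $q(D)$ is bounded in $L_1$. Outside $B(1/2)$, the kernel and each of its derivatives have $L_1$ norm $O(t^{-\infty})$.

Given $\mathbf w$, we call a cell $Q=(j,l)$ *quiet* if there is $g\in V_j$ with

$$\|g^Q\|_{L_2}\le t,\qquad|\boldsymbol\varphi(\mathcal F\mathbf w-g)|_Q\le2t^{-\beta_0}.\tag{13}$$

**Lemma 2.4.** *Let $\mathbf w\in\Sigma_k(1)$ with $k\le t$, and let $Q$ and $g$ satisfy (13). Then $h:=(\mathcal F\mathbf w-g)^Q$ satisfies*

$$\|q(D)h\|_{L_2(B(3b))}\le Ct^{-\kappa}.\tag{14}$$

*Proof.* With $f$ as in (10), we have $h-f\in V_0$ and $\|h\|_{H^{-a}}\le Ct$. Let $X_i$ be the set of $x\in B(3b)$ such that $\varphi_i(2^{-j}(\cdot+l))=1$ on $B(x,\varrho)$. These sets cover $B(3b)$. Let $X_i'$ and $X_i''$ be their neighborhoods of radii $\varrho/4$ and $\varrho/2$. By (13) and Lemma 2.2(b),

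$$[h]_{i,X_i''}\le3t^{-\beta_0}.\tag{15}$$

Fix $i$, write $S_\tau=S^i_\tau$, and put $v:=\mathcal L_{T,n_i}h=\mathcal L_{T,n_i}f$. By (12), $\|v\|_{H^\gamma}\le Ct^{4r}$. Only wavelets with $2^{|\mu|}\ge T$ contribute to $v$, so $v$ is supported in $k$ balls of radius $2b/T$. The image $E$ of these balls under $x\mapsto\theta_i\cdot x$ has measure at most $4bk/T\le t^{-2}$.

For fixed $x$, let $v_x(s)$ be the integral of $t^d\check\omega(t(x-x'))v(x')$ over the hyperplane $\{x':\theta_i\cdot x'=s\}$. Then $v_x\in L_2(\mathbb R)$ vanishes outside $E$, and $|\hat v_x(\tau)|=|S_\tau v(x)|$. We apply Lemma 2.3 with $\tau_*=t^2$ and integrate over $X_i'$. This gives
$$\|S_0v\|_{L_2(X_i')}^2\le C\Big(\int_{t^2}^\infty\|S_\tau v\|^2_{L_2(X_i')}d\tau\Big)^{1/2}\Big(\int_{\mathbb R}\|S_\tau v\|^2_{L_2}d\tau\Big)^{1/2}.$$
By Plancherel's theorem the second factor is at most $Ct^{4r+1/2}$. Likewise, the range $\tau>t^M$ contributes at most $Ct^{4r+1/2-M\gamma}$ to the first factor.

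Since $\tau_i\theta_i=2\pi Tn_i$, we have the identity

$$S_\tau v=\phi_T*(e_{Tn_i}S_{\tau+\tau_i}h)-(e_{Tn_i}\phi_T)*S_\tau h .\tag{16}$$

The function $\phi_T$ is bounded in $L_1$ and supported in $B(b/T)$. By (15) and (16), the range $t^2\le\tau\le t^M$ contributes at most $Ct^{-\beta_0}$ to the first factor. In view of (9), we obtain $\|S_0v\|_{L_2(X_i')}\le Ct^{-\kappa}$.

Now use (16) with $\tau=0$, together with the bound on $S_{\tau_i}h$ contained in (15). This yields
$$\|(e_{Tn_i}\phi_T)*S_0h\|_{L_2(X_i')}\le Ct^{-\kappa}.$$
We obtain $q(D)h$ from the function on the left by fewer than $I$ further convolutions with functions $e_{Tn}\phi_T$. As $Ib/T\le\varrho/4$, it follows that $\|q(D)h\|_{L_2(X_i)}\le Ct^{-\kappa}$. Summation over $i$ gives (14). □

### 2.4 Local detection of coefficients

The next result is the basis of the algorithm. The function $g$ in (13) may change from cell to cell, and it need not be sparse.

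**Proposition 2.5.** *Let $\mathbf w\in\Sigma_k(1)$ with $k\le t$, and let $\lambda=(j,l,e)\in\mathcal J$ be a wavelet index. If all cells $(j,l')$ with $|l'-l|\le20b(k+2)$ are quiet, then $|w_\lambda|\le Ct^{-\gamma}$.*

*Proof.* Let $f$ be as in (10) for $Q=(j,l)$. One of the $k+1$ shells
$$\{20bs\le|x|<20b(s+1)\},\qquad s=1,\dots,k+1,$$
contains none of the centers $x_\mu$ of the wavelets in $f$. Let $\rho$ be its inner radius. Split $f=f_{\rm in}+f_{\rm out}$ according to whether $|x_\mu|<\rho$ or $|x_\mu|\ge\rho+20b$. Both parts are bounded in $H^{-a}$, and $w_\lambda=\langle f_{\rm in},\tilde\psi^e\rangle$.

For $n\in\mathbb Z^d$ with $|2\pi n|\le2t$, consider $\mathcal W_n:=q(D)q(D+2\pi n)\mathcal L_{1,n}$. This operator annihilates $V_0$ and commutes with integer translations. Moreover,
$$\mathcal W_nh=q(D)\big[\phi*(e_n\,q(D)h)\big]-q(D+2\pi n)\big[(e_n\phi)*q(D)h\big].$$
For $h$ as in Lemma 2.4 we have $\|q(D)h\|_{L_2}\le Ct^{a+1}$. Therefore (14) and the decay of the kernel of $q(D)$ give $\|\mathcal W_nh\|_{L_2(B(b))}\le Ct^{-\kappa}$.

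We apply this to each of the quiet cells and translate back. Since $\mathcal W_n$ annihilates $V_0$, we get $\|\mathcal W_nf\|_{L_2(B(l'-l,b))}\le Ct^{-\kappa}$. There are at most $Ct^d$ of these balls, and they cover $B(\rho+10b)$.

The function $\mathcal L_{1,n}f_{\rm in}$ is supported in $B(\rho+2b)$, and $\mathcal L_{1,n}f_{\rm out}$ is supported in $\{|x|\ge\rho+18b\}$. Both have $L_2$ norm at most $Ct^r$ by (12). Thus $\mathcal W_nf_{\rm out}$ has $L_2$ norm $O(t^{-\infty})$ inside $B(\rho+10b)$, and $\mathcal W_nf_{\rm in}$ has $L_2$ norm $O(t^{-\infty})$ outside this ball. Consequently,

$$\|\mathcal W_nf_{\rm in}\|_{L_2(\mathbb R^d)}\le Ct^{d/2-\kappa}.\tag{17}$$

Write $\xi':=\xi+2\pi n$, and let $\iint$ denote integration in $\xi$ and summation over all $n\in\mathbb Z^d$. This operation is symmetric in $\xi$ and $\xi'$. Put
$$W(\xi,\xi'):=\hat\phi(\xi)\hat f_{\rm in}(\xi')-\hat\phi(\xi')\hat f_{\rm in}(\xi),\qquad Z(\xi,\xi'):=\hat{\tilde\phi}(\xi)\,\widehat{\tilde\psi^e}(\xi').$$
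The Fourier transform of $\mathcal W_nf_{\rm in}$ is $q(\xi)q(\xi')W(\xi,\xi')$. By (5),
$$\iint\langle\xi\rangle^{-2a}\langle\xi'\rangle^{-2a}|W|^2\le C,\qquad\iint\langle\xi\rangle^{2a}\langle\xi'\rangle^{2a}|Z|^2\le C.$$
By biorthogonality, the periodization of $\hat\phi\,\overline{\hat{\tilde\phi}}$ equals $1$, and that of $\hat\phi\,\overline{\widehat{\tilde\psi^e}}$ equals $0$. Hence

$$(2\pi)^dw_\lambda=\iint W\overline Z .\tag{18}$$

Let $\mathcal G:=\{\xi\in B(t):|q(\xi)|\ge t^{-(4d+2)\nu}\}$. By (8),
$$|B(t)\setminus\mathcal G|\le CT^dt^{-4d-2}=Ct^{-2}.$$
Together with (5) and $(W_1)$, this shows that every generator $\chi$ satisfies

$$\int_{\mathbb R^d\setminus\mathcal G}\langle\xi\rangle^{2a}|\hat\chi(\xi)|^2d\xi\le Ct^{-2\gamma}.\tag{19}$$

By the Cauchy–Schwarz inequality, (5) and (19), the pairs outside $\mathcal G\times\mathcal G$ contribute at most $Ct^{-\gamma}$ to (18).

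On $\mathcal G\times\mathcal G$ only vectors with $|2\pi n|\le2t$ occur, and there are at most $Ct^d$ of them. By (17), these pairs contribute at most $Ct^{(8d+4)\nu+d-\kappa}=Ct^{-1}$. □

**Corollary 2.6.** *There is a constant $C_*$ such that, for $t\ge C_*s^{1/\gamma}$ and all $\mathbf w$ with at most $s$ nonzero entries,*

$$\|\mathbf w\|\le t^{\beta_1}\|\boldsymbol\varphi\mathcal F\mathbf w\|_{(t)} .\tag{20}$$

*Moreover,*

$$\|\mathbf u-\mathbf v\|\le Ck^{\beta_1/\gamma}\|K(\mathbf u)-K(\mathbf v)\|_Y,\qquad\mathbf u,\mathbf v\in\Sigma_k(R).\tag{21}$$

*Proof.* We take $C_*\ge t_0$, so that $t\ge\max(t_0,s)$. Suppose that $\|\mathbf w\|=1$ and $\|\boldsymbol\varphi\mathcal F\mathbf w\|_{(t)}<t^{-\beta_1}$. By Lemma 2.2(c), every cell satisfies (13) with $g=0$. Hence $|w_\lambda|\le Ct^{-\gamma}$ for all wavelet indices.

For the scaling indices we apply Lemma 2.4 to the cells of level $0$ near $\Omega$, and use the decay of the kernel of $q(D)$ elsewhere. This gives $\|q(D)\mathcal F\mathbf w\|_{L_2}\le Ct^{-\kappa}$. We express $w_\lambda=\langle\mathcal F\mathbf w,\tilde\phi(\cdot-l)\rangle$ by Plancherel's theorem and split the integral into $\mathcal G$ and its complement. With (19) we again find $|w_\lambda|\le Ct^{-\gamma}$.

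Thus $1\le C\sqrt s\,t^{-\gamma}$, which is false for large $C_*$. This proves (20).

For (21), apply (20) with $s=2k$ and $t\sim k^{1/\gamma}$, insert (7), and absorb the term $O(t^{-\infty})\|\mathbf u-\mathbf v\|$ on the left. □

## 3 Convergence analysis

In this section we turn Proposition 2.5 into an algorithm. Section 3.1 gives a test for quiet cells which uses only the data, and shows that few cells fail it. Section 3.2 contains the iteration and the main theorem.

### 3.1 Marking

For $Q=(j,l)$, let $V_Q$ be the real span of the functions $\phi(2^j\cdot-l')$ with $|l'-l|\le6b$. We define the indicator

$$\eta_Q(z)^2:=\min_{g\in V_Q}\Big(|z-\boldsymbol\varphi g|_Q^2+t^{-2\beta_0-2}\|g^Q\|_{L_2}^2\Big).\tag{22}$$

This is a linear least squares problem with a bounded number of unknowns. We say that $Q$ is *marked* if $\eta_Q(z)>t^{-\beta_0}$.

**Lemma 3.1.** *Let $\mathbf w\in\Sigma_{2k}(1)$ with $2k\le t$, and let $\|z-\boldsymbol\varphi\mathcal F\mathbf w\|_{(t)}\le t^{-\beta_1}$. Put $C_1:=(\beta_0+Mr+2)/\gamma$.*

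(a) *Every unmarked cell is quiet.*

(b) *For every marked cell $(j,l)$ there is $\mu\in\operatorname{supp}\mathbf w$ with $j\le|\mu|\le j+C_1\log_2t$ and $|2^jx_\mu-l|\le6b$.*

*In particular, at most $C_2k\log t$ cells are marked, and each of them satisfies $\operatorname{dist}(2^{-j}l,\Omega)\le7b2^{-j}$.*

*Proof.* By Lemma 2.2(c), $|z-\boldsymbol\varphi\mathcal F\mathbf w|_Q\le\frac14t^{-\beta_0}$ for all cells $Q$. If $Q$ is unmarked, the minimizer in (22) therefore satisfies (13). This proves (a).

For (b), suppose that no such $\mu$ exists. We split (10) as $g^Q+h_1+h_2$ in the following way:

- $g^Q$ collects the translates $\phi(\cdot-l')$ in $g_0$ with $|l'|\le6b$. Thus $g\in V_Q$ and $\|g^Q\|_{L_2}\le C$.
- $h_2$ collects the wavelets in $f$ of level greater than $C_1\log_2t$. By $(W_2)$, $\|h_2\|_{H^{-r}}\le Ct^{-\gamma C_1}$.
- $h_1$ is the rest. It is bounded in $H^{-a}$, and by our supposition it vanishes on $B(5b)$.

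Lemma 2.2(a) and (b) give
$$|\boldsymbol\varphi(\mathcal F\mathbf w-g)|_Q\le O(t^{-\infty})+Ct^{Mr+1-\gamma C_1}\le\tfrac14t^{-\beta_0}.$$
Hence $\eta_Q(z)^2\le\frac14t^{-2\beta_0}+Ct^{-2\beta_0-2}\le t^{-2\beta_0}$, and $Q$ is unmarked. □

The logarithm in this bound is essential. We are going to solve a least squares problem near the marked cells, and by (20) it amplifies errors by a power of its size. The coefficients left out are of order $t^{-\gamma}$, while the size grows only like $\log t$.

### 3.2 A general convergence result

Let $C_3$ be a sufficiently large constant. We use the two parameters

$$t_1:=\text{the least power of two with } t_1\ge C_3k^{(d+2)/\gamma},\qquad t_2:=t_1^{\lceil(\beta_1+2)/\gamma\rceil}.\tag{23}$$

**Algorithm 3.2.** Set $\mathbf u^{(0)}:=\mathbf 0$ and $\epsilon_n:=2^{-n}R$. For $n=0,1,\dots$ perform the following sweep.

1. Compute $z:=\epsilon_n^{-1}\big(\mathbf P(y)-\mathbf P(K(\mathbf u^{(n)}))\big)$.
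2. With $t=t_2$, find the marked cells among those with $j\le J$ and $\operatorname{dist}(2^{-j}l,\Omega)\le7b2^{-j}$. Stop if there are more than $C_2k\log t_2$ of them.
3. Let $\Lambda\subset\mathcal J$ consist of all scaling indices and of all $(j,l,e)$ such that a cell $(j,l')$ with $|l'-l|\le40b(k+1)$ was found in step 2.
4. Let $\mathbf h$ minimize $\|z-\boldsymbol\varphi\mathcal F\mathbf h\|_{(t_1)}$ subject to $\operatorname{supp}\mathbf h\subset\Lambda$.
5. Keep the $k$ entries of $\mathbf u^{(n)}+\epsilon_n\mathbf h$ of largest modulus. If the norm of the result exceeds $R$, scale it to $R$. This is $\mathbf u^{(n+1)}$.

In terms of the unscaled residual, step 2 uses the decreasing thresholds $t_2^{-\beta_0}\epsilon_n$. Among those of $\mathbf u^{(0)},\dots,\mathbf u^{(n)}$ that are defined, let $\hat{\mathbf u}^{(n)}$ be one with the smallest residual $\|K(\cdot)-y\|_Y$.

**Theorem 3.3.** *Assume $(W_1)$ and $(W_2)$. Let $K:\mathbb B_R\to Y$ be Lipschitz, and let every point of $\overline\Omega$ be visible. Then there are constants $C$ and $\beta=\beta(d,a,\gamma,\nu)$, independent of $k$ and $J$, such that the following holds for all $y\in Y$ and $\mathbf v\in\Sigma_k(R)$, with $\delta:=\|K(\mathbf v)-y\|_Y$.*

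(i) *As long as $2^{-n}R\ge Ck^\beta\delta$, the iterate $\mathbf u^{(n)}$ is defined and*
$$\|\mathbf v-\mathbf u^{(n)}\|\le2^{-n}R.$$

(ii) *Estimate (4) holds for every $n$.*

(iii) *Each set $\Lambda$ has at most $Ck^{d+1}\log(k+1)$ elements. For $J<\infty$, a sweep needs one evaluation of $K$ and of $\mathbf P$, and $O(2^{Jd}+k^{3d+4})$ arithmetic operations and scalar products. The scalar products are those belonging to $|\cdot|_Q$, $\|\cdot\|_{(t_1)}$, $L_2$ and $Y$, and they are assumed to be exact.*

**Remark 3.4.** The algorithm does not use the noise level. It also tolerates a small sparsity defect. Let $\mathbf u^\dagger\in\mathbb B_R$ with $\|K(\mathbf u^\dagger)-y\|_Y\le\delta$, and let $\sigma_k(\mathbf u^\dagger)$ be its error of best $k$-term approximation. Taking this approximation as $\mathbf v$ gives
$$\|\hat{\mathbf u}^{(n)}-\mathbf u^\dagger\|\le Ck^\beta\big(\delta+\sigma_k(\mathbf u^\dagger)+2^{-n}R\big).$$
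The constants $C_s$ in (6) measure the size of the nonlinearity. They affect $C$ and $C_3$, but neither $\beta$ nor the rate $2^{-n}$.

*Proof of Theorem 3.3.* By the stopping rule and (23), $\#\Lambda\le Ck^{d+1}\log t_1$, with a constant that does not depend on $C_3$. Since $t_1^\gamma/\log t_1\ge c\,t_1^{\gamma(d+1)/(d+2)}$, a large $C_3$ ensures
$$t_1\ge\max\big(2k,\ C_*(\#\Lambda)^{1/\gamma}\big).$$
Thus (20) holds with $t=t_1$ for all vectors supported in $\Lambda$. In particular, step 4 has a unique solution.

Step 2 consists of $O(2^{Jd})$ least squares problems of bounded size. Steps 3 to 5 take $O\big((k^{d+1}\log(k+1))^3\big)$ operations. This proves (iii).

Next we prove the implication

$$\|\mathbf v-\mathbf u^{(n)}\|\le\epsilon_n\ \text{ and }\ \epsilon_n\ge t_2^{\beta_1+2}\delta\quad\Longrightarrow\quad\|\mathbf v-\mathbf u^{(n+1)}\|\le\epsilon_{n+1},\tag{24}$$

including the fact that the sweep does not stop. Put $\mathbf w:=(\mathbf v-\mathbf u^{(n)})/\epsilon_n\in\Sigma_{2k}(1)$. By (7) and the Lipschitz continuity of $\mathbf P$,

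$$\|z-\boldsymbol\varphi\mathcal F\mathbf w\|_{(t)}\le C\delta/\epsilon_n+O(t^{-\infty})\le t^{-\beta_1-1},\qquad t\in\{t_1,t_2\}.\tag{25}$$

So Lemma 3.1 applies with $t=t_2$. Step 2 finds all marked cells of level at most $J$, and it does not stop.

If $\lambda\in\mathcal J\setminus\Lambda$, then Proposition 2.5 applies to $\lambda$ with $2k$ in place of $k$. Let $\mathbf w_\Lambda$ be the restriction of $\mathbf w$ to $\Lambda$. We obtain
$$\|\mathbf w-\mathbf w_\Lambda\|\le C\sqrt k\,t_2^{-\gamma}\le Ct_1^{-\beta_1-1}.$$
Now (20), the minimality of $\mathbf h$, and (25) give
$$\|\mathbf h-\mathbf w_\Lambda\|\le t_1^{\beta_1}\|\boldsymbol\varphi\mathcal F(\mathbf h-\mathbf w_\Lambda)\|_{(t_1)}\le2t_1^{\beta_1}\|z-\boldsymbol\varphi\mathcal F\mathbf w_\Lambda\|_{(t_1)}\le Ct_1^{-1}.$$
For large $C_3$ it follows that $\|\mathbf h-\mathbf w\|\le\frac14$, that is, $\|\mathbf u^{(n)}+\epsilon_n\mathbf h-\mathbf v\|\le\epsilon_n/4$. Step 5 produces a nearest point in $\Sigma_k(R)$. Since this set contains $\mathbf v$, the error at most doubles. This proves (24).

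As $t_2$ is bounded by a constant times a power of $k$, statement (i) follows by induction.

For (ii), let $n_*\le\infty$ be the first index with $\epsilon_{n_*}<t_2^{\beta_1+2}\delta$. By (24), the iterate with index $\min(n,n_*)$ is defined, and its distance from $\mathbf v$ is at most $\epsilon_n+t_2^{\beta_1+2}\delta$. Since $K$ is Lipschitz,
$$\|K(\hat{\mathbf u}^{(n)})-y\|_Y\le C\big(\epsilon_n+t_2^{\beta_1+2}\delta\big).$$
Estimate (21) bounds $\|\hat{\mathbf u}^{(n)}-\mathbf v\|$ by $Ck^{\beta_1/\gamma}$ times the same quantity. This gives (4). □

For linear operators, the factor $k^\beta$ in the residual can be removed at the price of polynomially many additional coefficients.

**Corollary 3.5.** *In the situation of Theorem 3.3, let $K$ be linear, let $\delta_*$ be the infimum in (1), and let $0<\varepsilon\le1$. Starting from $\hat{\mathbf u}^{(n)}$, at most $Ck^{4\beta+1}/\varepsilon$ conditional gradient steps, each adding at most one coefficient, produce a vector $\mathbf u$ with*
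$$\|K\mathbf u-y\|_Y^2\le(1+\varepsilon)\delta_*^2+4^{-n}R^2.$$

*Proof.* Put $\hat\delta:=\|K\hat{\mathbf u}^{(n)}-y\|_Y$. By (21), every $\mathbf v\in\Sigma_k(R)$ with residual at most $\hat\delta$ lies in the $\ell_1$ ball of radius $\rho:=Ck^{\beta+1/2}\hat\delta$ around $\hat{\mathbf u}^{(n)}$. After $s$ steps of the conditional gradient method on this ball, the squared residual exceeds its infimum over the ball by at most $C\rho^2/s$, see [16]. This infimum is at most $\delta_*^2$, and $\hat\delta\le Ck^\beta(\delta_*+2^{-n}R)$ by (4). □

## 4 Nonlinear perturbations of linear operators

In this section we consider a class of operators for which visibility can be decided, and we show that it cannot be dispensed with. We then apply the result to tomography.

### 4.1 A necessary and sufficient condition

Let $J=\infty$ and

$$K=\mathcal A\mathcal F+\sigma N,\qquad\sigma\in\mathbb R .\tag{26}$$

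We assume that $\mathcal A:H^{-a}\to Y$ is bounded and linear, with adjoint $\mathcal A^*:Y\to H^a$. The operator $\mathcal A^*\mathcal A$ is assumed to be classical pseudodifferential of order $-2a$, with compactly supported kernel and principal symbol $p$. The map $N:\mathbb B_R\to Y$ is assumed to be Lipschitz with relatively compact range, and $\mathcal A^*N$ to be Lipschitz into $H^s$ for every $s$.

**Theorem 4.1.** *Assume $(W_1)$ and $(W_2)$. For $K$ as in (26) and any $\sigma$, the following are equivalent.*

(a) *For every $x\in\overline\Omega$ there is $\xi\ne0$ with $p(x,\xi)\ne0$.*

(b) *Every point of $\overline\Omega$ is visible, so that Theorem 3.3 applies.*

(c) *There are $\delta>0$ and a map $\Delta:Y\to\ell_2(\mathcal J)$ such that $\|\Delta(y)-\mathbf u\|\le R/2$ whenever $\mathbf u\in\Sigma_1(R)$ and $\|K(\mathbf u)-y\|_Y\le\delta$.*

(d) $\inf_{\mu\in\mathcal J}2^{a|\mu|}\|\mathcal A\psi_\mu\|_Y>0$.

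**Remark 4.2.** Statement (d) is the diagonal condition (73) of [8], with $\eta=2a$. Within the class (26), this condition alone suffices for recovery at every sparsity and for every $\sigma$. On the other hand, the linear parts studied in [8, Section 3.3] map between disjoint domains. If their kernels are smooth near $\overline\Omega$, then $p=0$, and (c) fails for every admissible $a$.

*Proof of Theorem 4.1.* Assume (a), and let $p(x_0,\xi_0)\ne0$. Choose $\varphi\in C_c^\infty$ equal to $1$ near $x_0$, and a symbol $\chi(\xi)$ of order zero equal to $1$ for large $\xi$ in a cone $\mathcal C\ni\xi_0$. Take their supports so small that $\mathcal A^*\mathcal A$ is elliptic on the product of the supports.

The microlocal parametrix construction [15, Section 18.1] gives an operator $\mathcal Q$ of order $2a$ with
$$\mathcal Q\mathcal A^*\mathcal A=\chi(D)\varphi+\mathcal S,$$
where $\mathcal S$ maps $H^{-a}$ boundedly into every $H^s$. With $P:=\mathcal Q\mathcal A^*$ we obtain
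$$\mathcal E(\mathbf u)=(\chi(D)-1)\varphi\mathcal F\mathbf u+\mathcal S\mathcal F\mathbf u+\sigma\mathcal Q\mathcal A^*N(\mathbf u).$$
Since $1_{\mathcal C}(\chi-1)$ has bounded support, (6) holds. This proves (b).

Theorem 3.3 with $k=1$ shows that (b) implies (c). Estimate (21), applied to the operator with $\sigma=0$, shows that (a) implies (d).

Now suppose that (a) fails at $x_0$. Choose distinct indices $\mu_n\in\mathcal J$ such that the supports of $f_n:=2^{a|\mu_n|}\psi_{\mu_n}$ shrink to $x_0$. By $(W_2)$, $f_n\to0$ weakly in $H^{-a}$. For a cutoff $0\le\vartheta\le1$ equal to $1$ near $x_0$, and for large $n$,
$$\|\mathcal Af_n\|_Y^2=\langle\vartheta\mathcal A^*\mathcal A\vartheta f_n,f_n\rangle .$$
The norm of $\vartheta\mathcal A^*\mathcal A\vartheta:H^{-a}\to H^a$ modulo compact operators is the supremum of $\vartheta(x)^2|p(x,\xi)|$ over all $x$ and $|\xi|=1$, see [20]. It tends to zero as the support of $\vartheta$ shrinks. Hence $\mathcal Af_n\to0$, and (d) fails.

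Let $\mathbf e_\mu$ denote the unit vectors. Since $N$ has relatively compact range, a subsequence of $K(R\mathbf e_{\mu_n})$ converges. The vectors $R\mathbf e_{\mu_n}$ have mutual distance $\sqrt2R$, so (c) fails as well. □

### 4.2 Radon transforms with incomplete data

Let $d=2$ and $a=1/2$, and let $\mathcal R$ be the Radon transform. Let $U\subset\mathbb R\times S^1$ be a bounded open set of lines, and put $Y=L_2(U)$.

**Corollary 4.3.** *Assume $(W_1)$ and $(W_2)$, and suppose that every point of $\overline\Omega$ lies on a line of $U$. Let $N$ be real-valued and Lipschitz from $\mathbb B_R$ into $H^s(U)$ for every $s$, and let $\zeta:\mathbb R\to\mathbb R$ be a bi-Lipschitz bijection. Then, for every $\sigma\in\mathbb R$, Theorem 3.3 applies to*
$$K(\mathbf u)=\zeta\circ\big(\mathcal R\mathcal F\mathbf u|_U+\sigma N(\mathbf u)\big).$$

*Proof.* The Radon transform is bounded from $H^{-1/2}$ to $L_2$ on distributions with fixed compact support [21], so $K$ is Lipschitz. By compactness there is a real $\chi\in C_c^\infty(U)$ such that every point of $\overline\Omega$ lies on a line where $\chi\ne0$. Put $\mathcal A:=\chi\mathcal R\vartheta$, where $\vartheta\in C_c^\infty$ equals $1$ near $\overline\Omega$.

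By [23], $\mathcal A^*\mathcal A$ is classical pseudodifferential of order $-1$. Over $\overline\Omega$ its principal symbol is a positive multiple of
$$|\xi|^{-1}\sum_\pm\chi\big(\pm x\cdot\xi/|\xi|,\ \pm\xi/|\xi|\big)^2 .$$
So Theorem 4.1(a) holds for $\mathcal A\mathcal F+\sigma\chi N$. It remains to compose the resulting maps $P$ with the Lipschitz map $y\mapsto\chi\cdot(\zeta^{-1}\circ y)$. □

The hypothesis on $U$ holds in the three classical incomplete data problems:

- the *limited angle* problem, with any open range of angles;
- the *exterior* problem, where the lines miss a closed disc disjoint from $\overline\Omega$;
- the *interior* problem, where the lines meet a given open disc.

In the last case the sparse function is recovered on all of $\Omega$.

The quadratic nonlinearity of [8] fits into the case $a=0$. Let $\mathcal N(f)=\int\Xi(\cdot,x)|f(x)|^2dx$ with $\Xi\in C_c^\infty(\mathbb R^{2d})$. This map is Lipschitz from bounded subsets of $L_2$ into every $H^s$. Hence
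$$K(\mathbf u)=1_{\mathcal C}(D)\mathcal F\mathbf u+\sigma\mathcal N(\mathcal F\mathbf u)$$
satisfies Definition 2.1 with $Y=L_2$ and $P=\mathrm{Id}$, for every nonempty open cone $\mathcal C$ and every $\sigma$.

## 5 Comparison with ℓ₁-Tikhonov regularization

In this section we show that Theorem 3.3 cannot be obtained by minimizing (3), and that a power of $k$ in (4) is unavoidable.

We take $d=2$, $a=1/2$, $J=\infty$, $R=1$ and $0\in\Omega$. In addition to $(W_1)$ and $(W_2)$, the dual wavelets are assumed to be bounded and to have $m\ge1$ vanishing moments. Let $K\mathbf u$ be the Radon transform of $\mathcal F\mathbf u$, restricted to an open arc of angles of length less than $\pi$. If $\mathcal C$ is the double cone over this arc, the Fourier slice theorem gives

$$\|K\mathbf u\|_Y=\|\mathcal F\mathbf u\|_{\mathcal C},\qquad\|f\|_{\mathcal C}^2:=\frac1{2\pi}\int_{\mathcal C}|\xi|^{-1}|\hat f(\xi)|^2d\xi .\tag{27}$$

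The operator $K$ is bounded. It is injective because $\widehat{\mathcal F\mathbf u}$ is analytic.

**Lemma 5.1.** *There is a sequence $\mathbf h$ with $\|\mathbf h\|=1$ which lies in $\ell_\tau$ for all $\tau>4/(2m+3)$ and has the following property. Every finite section $\mathbf h_F$ can be reindexed to give a vector $\mathbf h_F'\in\ell_2(\mathcal J)$ with*
$$\|K\mathbf h_F'\|_Y\le C\|\mathbf h-\mathbf h_F\|.$$

*Proof.* Choose a real function $f_0\ne0$ with $\hat f_0\in C_c^\infty(\mathbb R^2\setminus\overline{\mathcal C})$. Expand it as $\sum h_\mu2^{j/2}\psi_\mu$ in the wavelets of all levels $j\in\mathbb Z$. For every $s$,
$$|h_\mu|\le C_s2^{-j(m+3/2)}\langle2^{-j}l\rangle^{-s}\quad(j\ge0),\qquad|h_\mu|\le C_s2^{j/2}\langle l\rangle^{-s}\quad(j<0).$$
The first bound follows from Taylor's formula, and the second from the boundedness of the dual wavelets. They give the stated summability, and we normalize $f_0$ so that $\|\mathbf h\|=1$.

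The dilation $f\mapsto2^{3j_0/2}f(2^{j_0}\cdot)$ shifts all levels by $j_0$. It preserves the coefficients and the seminorm $\|\cdot\|_{\mathcal C}$. For large $j_0$ it moves any finite index set into $\mathcal J$. Since $K$ is bounded, we get
$$\Big\|\sum c_\mu2^{j/2}\psi_\mu\Big\|_{\mathcal C}\le C\|\mathbf c\|$$
for finite sums. By Fatou's lemma the same bound holds for the tails of the expansion of $f_0$. As $\|f_0\|_{\mathcal C}=0$, the claim follows from (27). □

**Theorem 5.2.** *Let $K$ be the limited angle operator of this section.*

(a) *If some method recovers all $\mathbf u\in\Sigma_k(1)$ from noise level $\delta$ with error at most $Ck^\beta\delta$, for all $k$ and $\delta$, then $\beta\ge m/2+1/4$.*

(b) *Let $\boldsymbol\alpha$ be any weight sequence with $\inf_\mu\alpha_\mu>0$. There are $k_0\in\mathbb N$ and $c>0$ with the following property. For every $\delta>0$ there exist $\mathbf u\in\Sigma_{k_0}(1)$ and $y$ with $\|K\mathbf u-y\|_Y\le\delta$ such that, for every $\theta>0$, the minimizer of $\Gamma_{\theta\boldsymbol\alpha}$ has distance at least $c$ from $\mathbf u$.*

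*Proof.* (a) The datum $y=0$ is admissible for both $\pm\mathbf u$ with $\delta=\|K\mathbf u\|_Y$. Hence $\|\mathbf u\|\le Ck^\beta\|K\mathbf u\|_Y$ on $\Sigma_k(1)$. Let $F$ index the $k$ largest entries of $\mathbf h$. Then $\|\mathbf h_F'\|\to1$, while Stechkin's inequality gives $\|K\mathbf h_F'\|_Y\le C_\tau k^{1/2-1/\tau}$. Letting $\tau$ decrease to $4/(2m+3)$ proves the claim.

(b) Suppose first that $\boldsymbol\alpha$ is bounded. Fix $\lambda$ with $h_\lambda\ne0$. Since $\mathbf h\in\ell_1$, there is a finite set $S\ni\lambda$ with
$$\sup_\mu\alpha_\mu\cdot\|\mathbf h-\mathbf h_S\|_{\ell_1}\le\tfrac12|h_\lambda|\inf_\mu\alpha_\mu .$$
Put $k_0:=\#S$. Given $\delta$, choose a finite set $F\supset S$ with $\|K\mathbf h_F'\|_Y\le\delta$. Write $\mathbf h_F'=\mathbf u-\mathbf v$, where $\mathbf u$ carries the entries of $\mathbf h_S$, and let $y:=K\mathbf v$.

The vector $\mathbf v$ has residual zero, so the penalty of the minimizer is at most that of $\mathbf v$. All entries of the minimizer therefore have modulus at most $|h_\lambda|/2$. Its distance from $\mathbf u$ is at least $c:=|h_\lambda|/2$.

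Now suppose that $\alpha_{\mu_n}\to\infty$ along a sequence of indices. We take $k_0=1$ and $c=1/2$. By Lemma 5.1 there is $\mathbf v$ with $\|\mathbf v\|=1$ and $\|K\mathbf v\|_Y\le\delta$. Consider the pairs $\mathbf u=\mathbf e_{\mu_n}$, $y_n:=K(\mathbf e_{\mu_n}+\mathbf v)$.

If none of them had the required property, there would be $\theta_n>0$ and minimizers $\mathbf u_n$ with $\|\mathbf u_n-\mathbf e_{\mu_n}\|<1/2$. Comparison with the zero vector gives $\theta_n\alpha_{\mu_n}\le\|y_n\|_Y^2\le C$, so $\theta_n\to0$. For each fixed $\mu$, the optimality condition implies
$$\big|\big(K^*K(\mathbf u_n-\mathbf e_{\mu_n}-\mathbf v)\big)_\mu\big|\le\theta_n\alpha_\mu\to0 .$$
Let $\mathbf v^*$ be a weak cluster point of $\mathbf u_n-\mathbf e_{\mu_n}$. Then $K(\mathbf v^*-\mathbf v)=0$, and so $\mathbf v^*=\mathbf v$. This contradicts $\|\mathbf v^*\|\le1/2$. □

On the data of Theorem 5.2(b), Algorithm 3.2 with $k=k_0$ reaches an error $O(\delta)$ after $O(\log(1/\delta))$ sweeps.

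## References

[1] G.S. Alberti, A. Felisi, M. Santacesaria, and S.I. Trapasso, *Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform*, J. Eur. Math. Soc. (2025), doi:10.4171/jems/1617.

[2] T. Blumensath, *Compressed sensing with nonlinear observations and related nonlinear optimization problems*, IEEE Trans. Inform. Theory **59** (2013), 3466–3474.

[3] C. de Boor, R.A. DeVore, and A. Ron, *Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$*, Trans. Amer. Math. Soc. **341** (1994), 787–806.

[4] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc. **12** (1999), 981–1015.

[5] J. Chen and A. Maleki, *Instance optimal sparse recovery from nonlinear observations: a unified framework*, arXiv:2609.02120, 2026.

[6] A. Cohen, *Numerical analysis of wavelet methods*, North-Holland, Amsterdam, 2003.

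[7] A. Cohen, W. Dahmen, and R.A. DeVore, *Adaptive wavelet methods for elliptic operator equations: convergence rates*, Math. Comp. **70** (2001), 27–75.

[8] S. Dahlke, M. Fornasier, U. Friedrich, and T. Raasch, *Multilevel preconditioning for sparse optimization of functionals with nonconvex fidelity terms*, Preprint 155, DFG-SPP 1324, 2013.

[9] S. Dahlke, M. Fornasier, and T. Raasch, *Multilevel preconditioning and adaptive sparse solution of inverse problems*, Math. Comp. **81** (2012), 419–446.

[10] W. Dahmen and A. Kunoth, *Multilevel preconditioning*, Numer. Math. **63** (1992), 315–344.

[11] J. Flemming and D. Gerth, *Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization*, J. Inverse Ill-Posed Probl. **26** (2018), 85–94.

[12] J. Frikel, *Sparse regularization in limited angle tomography*, Appl. Comput. Harmon. Anal. **34** (2013), 117–141.

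[13] V. Havin and B. Jöricke, *The uncertainty principle in harmonic analysis*, Springer, Berlin, 1994.

[14] T. Hohage and P. Miller, *Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces*, Inverse Problems **35** (2019), 065005.

[15] L. Hörmander, *The analysis of linear partial differential operators III*, Springer, Berlin, 1985.

[16] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proc. 30th Int. Conf. Machine Learning, 2013, 427–435.

[17] E. Katsevich, A. Katsevich, and G. Wang, *Stability of the interior problem with polynomial attenuation in the region of interest*, Inverse Problems **28** (2012), 065022.

[18] E. Klann, E.T. Quinto, and R. Ramlau, *Wavelet methods for a weighted sparsity penalty for region of interest tomography*, Inverse Problems **31** (2015), 025001.

[19] H. Koch, A. Rüland, and M. Salo, *On instability mechanisms for inverse problems*, Ars Inven. Anal. (2021), Paper No. 7.

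[20] J.J. Kohn and L. Nirenberg, *An algebra of pseudo-differential operators*, Comm. Pure Appl. Math. **18** (1965), 269–305.

[21] F. Natterer, *The mathematics of computerized tomography*, Teubner, Stuttgart, 1986.

[22] D. Needell and J.A. Tropp, *CoSaMP: iterative signal recovery from incomplete and inaccurate samples*, Appl. Comput. Harmon. Anal. **26** (2009), 301–321.

[23] E.T. Quinto, *The dependence of the generalized Radon transform on defining measures*, Trans. Amer. Math. Soc. **257** (1980), 331–346.

[24] E.T. Quinto, *Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$*, SIAM J. Math. Anal. **24** (1993), 1215–1225.
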